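\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bez}{\operatorname{Bez}}

\title{On convexity and LMI representability of\\
static output feedback stability regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A stability region of a real, strictly proper, continuous-time plant is a connected component of its set of stabilizing static output feedback gains. For unstructured gains of any size, it is shown that such a region is described by a linear matrix inequality (LMI) in the gain alone if and only if it is rigidly convex, and that it is then cut out by linear inequalities and at most two B\'ezoutian pencils in two variables. If the odd part of the transfer matrix has rank at least two, every LMI region is a polyhedron, and other convex regions occur only with exactly two effective inputs and two effective outputs. For gains with a sparsity pattern and plants of sufficiently large order, convex regions occur for an open set of plants if and only if the graph of the pattern has maximum degree at most two and at most one cycle.
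\end{abstract}

\begin{center}
{\bf\small Keywords}\\[1em]
Stability, static output feedback, convexity, linear matrix inequality,
hyperbolic polynomial.
\end{center}

\section{Introduction}

Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$ be the matrices of a plant. A gain $K\in\R^{m\times p}$ is stabilizing if the polynomial
\[
\chi(s,K)=\det(sI-A-BKC)
\]
is stable, that is, if its roots have negative real parts. A \emph{stability region} is a connected component of the set of stabilizing gains. It is an \emph{LMI region} if it equals $\{K : F(K)\succ0\}$ for some real symmetric matrix $F(K)$, of any size, that is affine in $K$. No lifting variables are allowed.

Hamann and Barmish \cite{hamann} proved that the frequency response of a stable polynomial encloses a convex set around the origin, and Henrion \cite{freq} described this set by an LMI built from B\'ezoutians. Henrion and \v{S}ebek \cite{plane} carried the construction over to output feedback with $mp=2$, where six out of seven benchmark problems appear to be convex. They left open the extension to more than two parameters, and pointed to the lack of determinantal representations for hypersurfaces. Arbitrary rational plane curves are treated in \cite{detect}. Polyhedral stability regions are known from PID design \cite{polyhedra}, and the topology of multivariable regions is studied in \cite{bu}. Convexity after a change of variables is a different question, for which see \cite{lessard,lee}.

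Helton and Vinnikov \cite{hv} showed that LMI sets are rigidly convex and that the converse holds in the plane. In higher dimensions, recent preprints prove the converse for strictly hyperbolic polynomials \cite{kn} and disprove it in general \cite{openai}.

This paper determines the LMI regions for all $m$, $p$ and $n$, with no genericity assumption. Theorem~\ref{main} shows that a rigidly convex stability region is always an LMI region, and that its LMI can be assembled from scalar inequalities and at most two planar B\'ezoutian blocks. Thus the construction of \cite{freq,plane} accounts for every curved LMI boundary in unstructured static output feedback. Theorem~\ref{convex} restricts the regions that are merely convex, and isolates the case of two inputs and two outputs. In that case there are indeed convex regions, persisting under perturbation of the plant, which no LMI describes. Theorem~\ref{sparse} identifies the sparsity patterns for which such persistent convexity is possible when the order is large.

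Besides B\'ezoutians, the proofs borrow three ideas: the frequency sweep of the D-decomposition method \cite{gp}, the absence of real ramification in real-rooted families \cite{ks}, and the separation of the spectral zones of a hyperbolic matrix polynomial \cite{markus}.

\section{Algebraic description of the stability boundary}

Until Section~\ref{structured} we fix a stability region $\K$. Absorbing one of its gains into $A$, we assume that $0\in\K$. The transfer matrix $G(s)=C(sI-A)^{-1}B$ then has no poles with $\re s\geq0$, and
\[
\chi(s,K)=\chi(s,0)\det(I-KG(s)).
\]
The plant is \emph{reduced} if no nonzero constant real vector annihilates $G(s)$ identically, on the left or on the right. If $G\neq0$, this can be arranged by changing input and output coordinates and deleting rows and columns of $K$ on which $\chi$ does not depend. The remaining inputs and outputs are the effective ones. Let
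\[
\rho=\operatorname{rank}_{\R(s)}\,(G(s)-G(-s)).
\]
This is the rank of $\im G(j\omega)$ for all but finitely many real $\omega$. Expansion at infinity gives $\rho\geq\operatorname{rank}CB$. If $\rho=0$ then $G$ has no poles at all, so $G=0$. Neither $\rho$ nor reducedness is affected by feedback, because $G_K=(I-GK)^{-1}G=G(I-KG)^{-1}$ satisfies
\[
G_K(s)-G_K(-s)=(I-G(s)K)^{-1}(G(s)-G(-s))(I-KG(-s))^{-1}.
\]

Let $h(K)$ be the resultant of $\chi(s,K)$ and $\chi(-s,K)$ with respect to $s$. It has no zero in $\K$. It vanishes whenever $\chi(\cdot,K)$ has a root on the imaginary axis, and in particular on $\partial\K$.

Suppose that $\K$ is convex, so that $\partial\K$ is a topological hypersurface. Outside a subset of lower dimension, $\partial\K$ coincides locally with $\{h=0\}$ and consists of nonsingular zeros of a single irreducible factor $f$ of $h$. We call a nonempty connected, relatively open, semialgebraic piece $\Sigma$ of this kind a \emph{patch}, and $f$ its \emph{boundary factor}. Patches are dense in $\partial\K$, and a polynomial vanishing on $\Sigma$ is divisible by $f$. The patch is \emph{curved} if $\deg f>1$, in which case no open part of it lies in a hyperplane. If there is no curved patch, then $\K$ is a polyhedron, meaning a finite intersection of open half-spaces.

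A real polynomial $f$ is \emph{real zero} at $E$ if $f(E)\neq0$ and $t\mapsto f(E+tM)$ has only real roots for every real $M$. The component of $\{f\neq0\}$ containing $E$ is then called \emph{rigidly convex}. Real factors of $f$ inherit the property. We write
\[
\hat f(\mu,M)=\mu^{\deg f}f(M/\mu).
\]
If $f$ is real zero at $0$, then $\hat f(\cdot,M)$ has only real roots for every real $M$. The next lemma is due to G{\aa}rding \cite{garding}, see also \cite{hv}.

\begin{lemma}\label{garding}
If $f$ is real zero at $E$, then the component of $\{f\neq0\}$ containing $E$ is convex, and $f$ is real zero at each of its points.
\end{lemma}

For real polynomials $a,b$ of degree at most $d$, let $\Bez(a,b)$ be the symmetric $d\times d$ coefficient matrix of $(a(t)b(t')-a(t')b(t))/(t-t')$. The following facts are classical, see \cite[Chapter 9]{roy}.

\begin{lemma}\label{bezout}
The matrix $\Bez(a,b)$ is singular if and only if $a$ and $b$ have a common root or both have degree less than $d$. If it is nonsingular and $a/b$ takes real values only on the real axis, then it is definite.
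\end{lemma}

A \emph{B\'ezoutian pencil} of size $d$ is a matrix
\begin{equation}\label{F}
F(k_1,k_2)=\pm\Bez(q_1-k_1q_0,\;q_2-k_2q_0),
\end{equation}
where $q_0,q_1,q_2$ are real polynomials of degree at most $d$. It is affine in $(k_1,k_2)$ because $\Bez(q_0,q_0)=0$.

We shall produce nonreal roots with the following observation.

\begin{lemma}\label{fold}
Let $\psi(t,\varepsilon)$ be real analytic near $(0,0)$. Suppose that $\psi(\cdot,0)$ has a zero of finite order $k\geq2$ at $0$ and that $\partial_\varepsilon\psi(0,0)\neq0$. Then $\psi$ has zeros arbitrarily close to $(0,0)$ with $\varepsilon$ real and $t$ nonreal.
\end{lemma}

{\bf Proof:} The zero set is a graph $\varepsilon=ct^k+O(t^{k+1})$ with $c\neq0$. Each small $\varepsilon\neq0$ has $k$ complex preimages, and for one of the two signs of $\varepsilon$ at most one of them is real.~$\Box$

\section{Convexity properties of stability regions}

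In this section the plant is reduced and $\K$ is convex. The unit normal to a patch, for the trace inner product, is an $m\times p$ matrix denoted by $\nu(K)$.

\begin{lemma}\label{normal}
Let $K$ lie on a patch $\Sigma$, let $\chi(j\omega,K)=0$ with $\omega$ real, and write $G=G(j\omega)$. Then $I-KG$ has corank one. Let $x,z$ be nonzero vectors with $KGx=x$ and $z^TKG=z^T$, and put
\[
y=Gx,\qquad Y=\operatorname{span}(\re y,\im y),\qquad Z=\operatorname{span}(\re z,\im z).
\]
Then $\nu$ and its first derivatives along $\Sigma$, evaluated at $K$, have their rows in $Y$ and their columns in $Z$.
\end{lemma}

{\bf Proof:} Suppose that $I-(K+t\Delta)G$ is singular for all real $t$. The line $K+t\Delta$ lies in $\{h=0\}$, hence in $\Sigma$ for small $t$. So $\Delta$ is tangent to $\Sigma$, and the second fundamental form vanishes at $\Delta$. By convexity this form is semidefinite, so $\Delta$ lies in its kernel. In other words, $\Delta$ is orthogonal to $\nu$ and to all its first derivatives.

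If the corank exceeded one, this would apply to every real $\Delta$ of rank one, forcing $\nu=0$. It does apply to every real $\Delta$ with $\Delta y=0$ or $z^T\Delta=0$, which gives the last assertion.~$\Box$

Let $\gamma(s,K)$ be a real polynomial, affine in $K$ and monic of degree $n$ in $s$, with $\gamma(s,0)$ stable. A curved patch is \emph{ruled by $\gamma$} if it carries an analytic function $\omega\neq0$, with $d\omega\neq0$, whose level sets are open subsets of the affine subspaces $\{K:\gamma(j\omega,K)=0\}$. These subspaces then have codimension two.

\begin{lemma}\label{types}
Every curved patch contains a patch of one of the following types.
\begin{itemize}
\item[\rm(I)] $\rho=1$, and the patch is ruled by $\gamma=\chi(s,Ky_0w^T)$, where $y_0,w\in\R^p$ satisfy $w^Ty_0=1$ and depend only on the plant.
\item[\rm(I$'$)] The same holds after transposing the plant and the gain.
\item[\rm(II)] $m=p=\rho=2$, and the patch carries an analytic function $\omega\neq0$, with $d\omega\neq0$, whose level sets are open subsets of $\{K:\chi(j\omega,K)=0\}$.
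\end{itemize}
If $p=1$ one can take type {\rm(I)}, and if $m=1$ type {\rm(I$'$)}.
\end{lemma}

{\bf Proof:} Select a root $j\omega(K)$ semialgebraically. After shrinking $\Sigma$, the function $\omega$ and the vectors of Lemma~\ref{normal} are analytic, and $Y$ and $Z$ have constant dimensions. Note that $y\neq0$, since $Ky=x$.

Suppose first that $\dim Y=1$, as is the case if $p=1$. Scale $y$ to be a real unit vector. Then $\nu=ay^T$ with $a\neq0$, and the rows of $d\nu=da\,y^T+a\,dy^T$ are multiples of $y^T$. Hence $y$ is a constant $y_0$, and each $K\in\Sigma$ lies in the affine subspace
\[
L_\omega=\{K : G(j\omega)Ky_0=y_0\}\subset\{h=0\},\qquad\omega=\omega(K).
\]
As $\Sigma$ is curved, $L_\omega$ is not a hyperplane. So $\omega$ is not constant, and we may assume that $\omega$ and $d\omega$ do not vanish. The level sets have codimension two in $\R^{m\times p}$, and therefore so does $L_\omega$. This means that, for $\omega$ in an interval, $G(j\omega)\R^m$ is a real two-dimensional subspace of $\C^p$ containing $y_0$. Consequently $\rho=1$.

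Moreover $y_0$ spans $G(j\omega)\ker\im G(j\omega)$. This holds on an interval, hence for all but finitely many $\omega$, so the plant determines $y_0$ up to scale. Fix a real $w$ with $w^Ty_0=1$ and $w^T\im G(j\omega)\not\equiv0$. For all but finitely many $\omega$, the map $w^T$ is injective on $G(j\omega)\R^m$. Then $L_\omega$ is given by the single complex equation $w^TG(j\omega)Ky_0=1$, which is $\chi(j\omega,Ky_0w^T)=0$. This is type (I). Transposition exchanges $y$ and $z$, so $\dim Z=1$ gives type (I$'$).

Now let $\dim Y=\dim Z=2$. For fixed $\omega$, the differential of $\det(I-KG(j\omega))$ at $K$ is a nonzero multiple of $\Delta\mapsto z^T\Delta y$, which maps onto $\C$. Near $K$ the zero set is thus a manifold of codimension two, and it lies in $\Sigma$. So $\omega$ is again not constant, and we may assume that $\omega$ and $d\omega$ do not vanish. It also follows that $\nu=\re(c\,zy^T)$ with $c\neq0$. This matrix has rank two, with row space $Y$ and column space $Z$. If $b(K)$ is a smooth vector with $\nu b=0$, Lemma~\ref{normal} gives $\nu\,db=-d\nu\,b=0$. Hence $\ker\nu$, and with it $Y$, is constant on $\Sigma$.

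Fix $K$ and $\omega=\omega(K)$, and let $\tilde x\in\C^m$ be close to $x$. The real and imaginary parts of $\tilde y=G(j\omega)\tilde x$ are independent, so $\tilde K\tilde y=\tilde x$ for some real $\tilde K$ close to $K$. Then $\chi(j\omega,\tilde K)=0$, whence $\tilde K\in\Sigma$. Lemma~\ref{normal} at $\tilde K$ shows that $\operatorname{span}(\re\tilde y,\im\tilde y)=Y$. Thus the range of $G(j\omega)$ lies in $Y+jY$, for all $\omega$ in an interval. Since the plant is reduced, $p=2$. By transposition, $m=2$.

Finally, suppose that $G=G(j\omega)$ has $\im G=ab^T$ with $a,b$ real. From $z^TK(G-\bar G)\bar x=0$ we get $b^Tx=0$ or $z^TKa=0$. In the first case $KG\bar x=\bar x$, so $x$ can be taken real, and then $y$ is real. In the second case $\bar z^TKG=\bar z^T$, so $z$ can be taken real. Both are excluded, and hence $\rho=2$.~$\Box$

\begin{lemma}\label{envelope}
Let $\Sigma$ be ruled by $\gamma$. After shrinking $\Sigma$, there are affine functions $\phi_\omega(K)$, analytic in $\omega$ and with $\phi_\omega(0)=1$, such that $\{\phi_\omega=0\}$ is the tangent hyperplane along the level set $\omega$ and
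\[
\{K:\gamma(j\omega,K)=0\}=\{K:\phi_\omega(K)=\phi'_\omega(K)=0\}.
\]
Here the prime denotes differentiation in $\omega$.
\end{lemma}

{\bf Proof:} A supporting hyperplane at a point of a level set contains that level set, and so is tangent to $\Sigma$ along all of it. It misses the origin, which defines $\phi_\omega$. Differentiating $\phi_{\omega(K)}(K)=0$ along $\Sigma$ gives $\phi'_\omega(K)=0$. As $\Sigma$ is curved we may assume $\phi'_\omega\neq0$. Then $\phi_\omega$ and $\phi'_\omega$ are independent, because $\phi'_\omega(0)=0$, and the two subspaces have the same codimension.~$\Box$

\begin{theorem}\label{convex}
Let a reduced plant have a convex stability region which is not a polyhedron. Then either $m=p=\rho=2$, or $\rho=1$. In the second case there are at most two nonlinear boundary factors: at most one that is of type {\rm(I)} and depends only on $Ky_0$, and at most one that is of type {\rm(I$'$)} and depends only on $z_0^TK$, for fixed real vectors $y_0,z_0$. Each defines the envelope of a one-parameter family of hyperplanes.
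\end{theorem}

{\bf Proof:} The alternative is Lemma~\ref{types}, and the last assertion is Lemma~\ref{envelope}. All patches of type (I) are ruled by the same $\gamma$. The boundary factor $f$ of one of them vanishes on $\{\gamma(j\omega,\cdot)=0\}$ for $\omega$ in an interval, hence for all but finitely many real $\omega$. It therefore vanishes on every patch of type (I). It divides the resultant of $\gamma(s,K)$ and $\gamma(-s,K)$, a nonzero polynomial in $Ky_0$, so it depends only on $Ky_0$. Type (I$'$) is symmetric.~$\Box$

\section{LMI representations of stability regions}

In the next two lemmas the plant is reduced and $\K$ is rigidly convex. The real zero polynomial defining $\K$ vanishes on $\partial\K$, so each boundary factor divides it. By Lemma~\ref{garding}, each boundary factor is real zero at every point of $\K$.

\begin{lemma}\label{ruled}
Let a patch with boundary factor $f$ be ruled by
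\[
\gamma(s,K)=\gamma_0(s)+\gamma_1(s)k_1(K)+\cdots+\gamma_r(s)k_r(K),
\]
where $\gamma_1,\ldots,\gamma_r$ are independent polynomials and $k_1,\ldots,k_r$ are independent linear forms. Then $r=2$, and the component of $\{f\neq0\}$ containing $0$ is $\{K:F(k_1(K),k_2(K))\succ0\}$ for a B\'ezoutian pencil $F$ of size at most $n-1$.
\end{lemma}

{\bf Proof:} The rulings have codimension two, so $r\geq2$. By Lemma~\ref{envelope}, the functions $\phi_\omega$ span the same space as the real and imaginary parts of the functions $\gamma(j\omega,\cdot)$, namely $\operatorname{span}(1,k_1,\ldots,k_r)$.

Suppose that $r\geq3$. By the Wronskian criterion, $\phi,\phi',\phi'',\phi'''$ are independent at some $\omega_1$. Regard them as linear forms on $\R\times\R^{m\times p}$, and put $o=(1,0)$, so that $\phi_\omega(o)=1$. The form $\hat f$ vanishes on $\{\phi_\omega=\phi'_\omega=0\}$, and by analytic continuation this remains true for complex $\omega$ near $\omega_1$. Choose real vectors $a,b$ with
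\[
\phi_{\omega_1+t}(a)=t^3+O(t^4),\qquad \phi_{\omega_1+t}(b)=t+O(t^4).
\]
For small $\varepsilon>0$, the function $t\mapsto\phi_{\omega_1+t}(a+3\varepsilon^2b)$ has a critical point $t=j\varepsilon+O(\varepsilon^2)$, with the nonreal critical value $c=2j\varepsilon^3+O(\varepsilon^4)$. At this $t$, both $\phi$ and $\phi'$ annihilate $a+3\varepsilon^2b-c\,o$. Hence $\hat f$ vanishes there, contradicting the real zero property. So $r=2$.

What remains is the planar construction of \cite{freq,plane,detect}. Write $\gamma=\alpha(s^2,K)+s\beta(s^2,K)$. Solving $\alpha=\beta=0$ for $(k_1,k_2)$ by Cramer's rule gives a parametrization of a plane curve, of degree at most $\lfloor n/2\rfloor+\lfloor(n-1)/2\rfloor=n-1$ in $s^2$. The irreducible equation of this curve vanishes on the patch, so it is $f$. By L\"uroth's theorem the curve has a birational parametrization $k_i=q_i/q_0$, where $q_0,q_1,q_2$ are real, have no common root, and have maximum degree $d\leq n-1$. By Lemma~\ref{bezout}, the pencil (\ref{F}) is singular exactly where $f=0$. In particular $\Bez(q_1,q_2)$ is nonsingular.

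If $q_1/q_2$ were real at one nonreal parameter, it would be real at infinitely many. The corresponding points of the curve lie on real lines through the origin, so they are real. Each would then have two conjugate preimages, contradicting birationality. By Lemma~\ref{bezout} we can choose the sign in (\ref{F}) so that $F(0,0)\succ0$. The component of $\{\det F\neq0\}$ containing the origin is then $\{F\succ0\}$.~$\Box$

\begin{lemma}\label{twobytwo}
A rigidly convex stability region has no curved patch of type {\rm(II)}.
\end{lemma}

{\bf Proof:} Let $\Sigma$ be such a patch, with boundary factor $f$, and put $\delta(s)=\det G(s)$. Then
\[
\det(I-KG(s))=1-\tr(KG(s))+\delta(s)\det K.
\]
If $\delta\equiv0$, then $\Sigma$ is ruled by $\chi$. By Lemma~\ref{ruled} the matrices $G(s)$, for real $s$, span a space of dimension two. The determinant vanishes on infinitely many lines of this space, hence on all of it. Such a space has a common right or left null vector, which is impossible for a reduced plant.

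So $\delta\not\equiv0$. As $\delta$ is strictly proper with stable poles, it is not even. Define the even rational matrices
\[
U(s)=\frac{G(s)-G(-s)}{\delta(s)-\delta(-s)},\qquad V(s)=G(s)-\delta(s)U(s),
\]
and the following forms in $M\in\R^{2\times2}$:
\[
u(M)=\tr(MU),\qquad v(M)=\tr(MV),\qquad Q(M)=\det M-u(M)v(M).
\]
We have $\det(I-KG)=1-v(K)+\delta\,(\det K-u(K))$. At all but finitely many points $s=j\omega$, the matrices $U,V$ are real and $\delta$ is not. There $\chi(j\omega,K)=0$ is equivalent to
\begin{equation}\label{fibre}
v(K)=1,\qquad Q(K)=0.
\end{equation}
Since $\Sigma$ is curved, $V$ is not constant. By L\"uroth's theorem the entries of $U$ and $V$ generate a field $\R(\tau)$, where $\tau(s)$ is a nonconstant even real rational function. We write $u_\tau,v_\tau,Q_\tau$, and primes now denote derivatives in $\tau$. ``Generic'' will mean outside a finite set.

The plan is to show that the numerator of $Q_\tau(M)$ has only real roots in $\tau$, and that this forces $Q_\tau$ to have too many poles.

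\medskip
\emph{Step 1: the quadrics $Q_\tau$.}
At every real $\tau$ which is not a pole of $Q$, the form $Q_\tau$ is indefinite. Indeed, $\det M-Q_\tau(M)$ is a limit of products of two real linear forms, and so is such a product. Thus $Q_\tau$ agrees with the determinant on a hyperplane. The determinant has signature $(2,2)$, so it takes both signs on every hyperplane.

Put $\langle U,V\rangle=\det(U+V)-\det U-\det V$. The Hessian of $Q$ is a rank two modification of that of the determinant, and its determinant is
\[
(1-\langle U,V\rangle)^2-4\det U\det V.
\]
This is the discriminant of $t\mapsto\det(V+tU)-t$, whose roots are $\delta(s)$ and $\delta(-s)$. It therefore equals $(\det U)^2(\delta(s)-\delta(-s))^2$. As $\rho=2$, it is positive for generic real $s$ and negative for generic imaginary $s$. Since $\tau$ is real on both axes, $Q_\tau$ has signature $(2,2)$ on some real interval, and signature $(1,3)$ or $(3,1)$ on another.

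For $\tau$ in an interval, $f$ vanishes on an open piece of the smooth quadric (\ref{fibre}). So $Q_\tau(M)$ divides $\hat f(v_\tau(M),M)$. Divisibility by a nonzero form is an algebraic condition. Hence, for all complex $M$ and all complex $\tau$ other than the poles of $U$ and $V$,
\begin{equation}\label{key}
Q_\tau(M)=0\quad\Longrightarrow\quad\hat f(v_\tau(M),M)=0.
\end{equation}
In particular, $v_\tau(M)$ is real at every real zero $M$ of $Q_\tau$.

\medskip
\emph{Step 2: for generic $\tau$, the pairs $(v,v')$ and $(u',v')$ are both linearly independent.}
Otherwise, for generic real $\tau$ we have $Q'=-u'v-uv'=v'l$ for a real linear form $l$. Fix such a $\tau$ for which $Q$ has signature $(2,2)$ and $v,v'\neq0$. Denote the polar form by $Q(\cdot,\cdot)$, and put
\[
\Lambda(K,E)=2Q(K,E)+(1-v(E))\,l(K).
\]
The real cone $Q=0$ contains a plane, hence a point $K_1\neq0$ with $l(K_1)=0$. Then $\Lambda(K_1,\cdot)$ is a nonzero linear form, so it takes both signs on $\K$. The function $\Lambda(K,\cdot)$ still takes both signs on $\K$ for a nearby point $K$ of the cone with $v(K)v'(K)\neq0$. Rescale $K$ so that $v(K)=1$, and choose $E\in\K$ with $\Lambda(K,E)=0$.

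For $X$ near $K$, define $\sigma(X)$ near $\tau$ by $v_{\sigma(X)}(X)=1$, and set $\psi(X)=Q_{\sigma(X)}(X)$. By (\ref{key}), $f$ vanishes at the complex zeros of $\psi$. We compute
\[
d\psi_K(\Delta)=2Q(K,\Delta)-l(K)v(\Delta),\qquad d\psi_K(E-K)=\Lambda(K,E)=0.
\]
If $d\psi_K$ were zero, taking $\Delta=K$ would give $l(K)=0$ and then $Q(K,\cdot)=0$, which is impossible. Choose a real $\Delta$ with $d\psi_K(\Delta)\neq0$. Lemma~\ref{fold} applies to $\psi(K+t(E-K)+\varepsilon\Delta)$, the order being finite because $f(E)\neq0$. It gives a nonreal zero of $f$ on a real line through $E+\varepsilon\Delta\in\K$, a contradiction.

\medskip
\emph{Step 3: real roots in $\tau$.}
Let $D(\tau)$ be the least common denominator of the coefficients of $Q_\tau$, and put $P(\tau,M)=D(\tau)Q_\tau(M)$. The form $P(\tau,\cdot)$ is nonzero for every $\tau\in\C$. Its real zero set $S_\tau\subset\R\mathbb P^3$ therefore has dimension at most two.

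Let $\tau$ be nonreal and generic. On $S_\tau$ we have $\im v_\tau=0$ by (\ref{key}), and then $v_\tau\im u_\tau=0$ because $\im Q_\tau=0$. So $S_\tau$ lies in the union of
\begin{equation}\label{lines}
\{\im v_\tau=\re v_\tau=0\}\quad\mbox{and}\quad\{\im v_\tau=\im u_\tau=0\}.
\end{equation}
Both subspaces are proper: $v_\tau\neq0$, and $u_\tau,v_\tau$ are not both real, since $\tau$ is a real rational function of their coefficients. A smooth quadric contains no projective plane, so $\dim S_\tau\leq1$.

Now let the nonreal $\tau$ be close to a generic real point where the signature is $(1,3)$ or $(3,1)$. By Step 2 the subspaces (\ref{lines}) are projective lines. In view of the signature of $\re Q_\tau$, the form $Q_\tau$ vanishes identically on neither of them. These conditions are Zariski open in $(\re\tau,\im\tau)$. Hence $S_\tau$ is finite for all $\tau$ outside a proper real algebraic subset of $\C$.

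Together, the three bounds show that the semialgebraic set $\{(\tau,M):\tau\notin\R,\ M\in S_\tau\}$ has dimension at most two. Its projection to $\R\mathbb P^3$ has empty interior. But a nonreal root of a nonzero polynomial $P(\cdot,M)$ would persist under perturbation of $M$. We conclude that, for every real $M$, the polynomial $P(\cdot,M)$ is zero or has only real roots. The points of $\R\mathbb P^3$ where it is zero lie in every $S_\tau$, so they are finite in number. We call them base points.

\medskip
\emph{Step 4: a double pole.}
The nonconstant matrix $V$ has a pole $\tau_0$ on the Riemann sphere. Since $\tau$ is even, $\tau_0=\tau(s_0)$ with $\re s_0\geq0$ or $s_0=\infty$, and there $G$ and $\delta$ are finite. From $V=G-\delta U$ we see that $U$ also has a pole at $\tau_0$, and that the leading Laurent coefficients of $U$ and $V$ are proportional. So $Q$ has a pole of order at least two at $\tau_0$, with leading coefficient $c\,v_*(M)^2$ for some $c\neq0$ and some linear form $v_*\neq0$.

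If $\tau_0$ were finite and nonreal, every real zero of $v_*$ would be a base point by Step 3, and there would be infinitely many. After a real M\"obius change of $\tau$, to which Steps 1--3 are insensitive, we may thus assume that $\tau_0=\infty$. Then
\begin{equation}\label{degree}
P(\tau,M)=c\,v_*(M)^2\tau^e+\mbox{lower powers of }\tau,\qquad e\geq\deg D+2,
\end{equation}
with $c$ and $v_*$ real.

\medskip
\emph{Step 5: counting poles.}
On the affine space $\{v_*=1\}$, the polynomial $P(\cdot,M)$ has continuous real roots $r_1(M)\leq\cdots\leq r_e(M)$. None is constant, as $P(\tau,\cdot)\neq0$. Their ranges are therefore intervals of positive length.

For generic real $\tau$, the quadric $S_\tau$ is a smooth sphere or torus. If $M\in S_\tau$ is not a base point, then $\tau$ is a simple root of $P(\cdot,M)$. Otherwise Lemma~\ref{fold}, applied to $P(\tau+t,M+\varepsilon\Delta)$ with $\Delta$ transversal to the quadric, would contradict Step 3. Since $S_\tau$ stays connected when the base points are removed, the quadratic form $\partial_\tau P(\tau,\cdot)$ has constant sign on what is left. Its sign at a simple root $r_i$ is that of $(-1)^{e-i}c$. Hence $\tau$ is not a value of both $r_i$ and $r_{i+1}$.

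Consecutive ranges thus share at most one point, and so $\tau_i=\sup r_i\leq\inf r_{i+1}$ for $1\leq i\leq e-1$. These $e-1$ numbers are distinct. The product $P(\tau_i,M)=c\prod_l(\tau_i-r_l(M))$ does not change sign on $\{v_*=1\}$, so the form $P(\tau_i,\cdot)$ is semidefinite. By Step 1, each $\tau_i$ is a pole of $Q$. Hence $\deg D\geq e-1$, contradicting (\ref{degree}).~$\Box$

\medskip
We now combine the two lemmas.

\begin{theorem}\label{main}
Let $\K\subset\R^{m\times p}$ be a stability region of a real plant $(A,B,C)$ of order $n$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\K$ is an LMI region.
\item[\rm(b)] $\K$ is rigidly convex.
\item[\rm(c)] $\K$ is the intersection of a polyhedron with at most two sets
\[
\{K : F(k_1(K),k_2(K))\succ0\},
\]
each given by two linear forms $k_1,k_2$ and a B\'ezoutian pencil $F$ of size at most $n-1$.
\end{itemize}
If $\rho\geq2$, and in particular if $\operatorname{rank}CB\geq2$, these conditions hold only when $\K$ is a polyhedron. The same is true for a reduced plant with $\min(m,p)=1$ and $\max(m,p)\geq3$.
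\end{theorem}

{\bf Proof:} Clearly (c) implies (a). Also (a) implies (b), since the determinant of a symmetric pencil is real zero wherever the pencil is positive definite.

Assume (b). The case $G=0$ is trivial, so we may take the plant reduced. For a boundary factor $f$, let $\K_f$ be the component of $\{f\neq0\}$ containing $0$. The intersection of the sets $\K_f$ is convex, contains $\K$ and misses $\partial\K$, so it equals $\K$. Linear factors give half-spaces. By Lemmas~\ref{types} and~\ref{twobytwo}, a nonlinear factor is of type (I) or (I$'$), and this requires $\rho=1$. There are at most two such factors by Theorem~\ref{convex}, and Lemma~\ref{ruled} describes their sets $\K_f$. This proves (c) and the assertion for $\rho\geq2$.

If $\min(m,p)=1$, Lemma~\ref{types} shows that every curved patch contains one ruled by $\chi$ itself. For a reduced plant we then have $r=\max(m,p)$ in Lemma~\ref{ruled}, so $\max(m,p)=2$.~$\Box$

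\section{Convexity under a sparsity pattern}\label{structured}

Let $\Gamma$ be a bipartite graph on the $m$ inputs and $p$ outputs, with $N\geq1$ edges. In this section an entry of $K$ may be nonzero only if it corresponds to an edge, and stability regions are taken in this space $\R^N$ of gains. We no longer assume that $A$ is stable.

Suppose that $A$ has a simple eigenvalue $j\omega$, with $\omega$ real and nonzero. Write $G(s)=yz^T/(s-j\omega)+H(s)$, with $H(s)$ regular at $j\omega$, and put $H=H(j\omega)$. For small $K$, the nearby closed-loop eigenvalue solves $s-j\omega=z^T(I-KH(s))^{-1}Ky$. Its real part is therefore
\begin{equation}\label{expansion}
\ell(K)+\kappa(K)+O(\|K\|^3),\qquad \ell(K)=\re z^TKy,\quad \kappa(K)=\re z^TKHKy.
\end{equation}
Call $\Gamma$ \emph{thin} if it has maximum degree at most two and contains at most one cycle.

\begin{lemma}\label{thin}
If $\Gamma$ is thin, there are $y\in\C^p$, $z\in\C^m$ and $H\in\C^{p\times m}$ such that $\kappa$ is positive definite on $\ker\ell$.
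\end{lemma}

{\bf Proof:} Consider first a cycle through $k\geq2$ inputs and $k$ outputs. Name its entries $K_{ii}=a_i$, $K_{i,i+1}=b_i$ for $i<k$, and $K_{k1}=-b_k$. Put $\zeta=e^{j\pi/k}$, $y_i=\zeta^i$ and $z_i=\zeta^{-i}$. Then
\[
\xi_i=\zeta^{-i}(Ky)_i=a_i+\zeta b_i,\qquad \eta_i=\zeta^{i}(K^Tz)_i=a_i+\zeta b_{i-1},
\]
where the indices of $a,b,\xi,\eta$ are read modulo $k$. By the choice of $H$, the form $\kappa$ can be the real part of any bilinear form in $\eta$ and $\xi$. We take
\[
\re\Big(2j\bar\zeta\sum_i\xi_i(\eta_i-\eta_{i+1})\Big)
=\sin\frac{\pi}{k}\,\sum_i\big((a_{i+1}-a_i)^2+(b_{i+1}-b_i)^2\big).
\]
A path is obtained from a longer cycle by setting some entries to zero, including at least one $a_i$ and one $b_i$. On a path this form is therefore positive definite.

Sum these forms over the components of $\Gamma$. The sum is nonnegative. It vanishes only if the entries on the paths are zero and, on the cycle if there is one, $a_i=a$ and $b_i=b$ for all $i$. For such a $K\neq0$ we have $z^TKy=k(a+\zeta b)\neq0$. Replacing $H$ by $H-yz^T$ adds $|z^TKy|^2$ to $\kappa$ on $\ker\ell$, which makes it definite there.~$\Box$

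\begin{lemma}\label{thick}
Let $\Gamma$ not be thin, let $n\geq3$, and fix $A$ with a simple eigenvalue $j\omega\neq0$. For all $(B,C)$ outside a proper algebraic subset, $\ell\neq0$ and $\kappa$ is indefinite on $\ker\ell$.
\end{lemma}

{\bf Proof:} Split off the eigenvalues $\pm j\omega$, leaving a real block $A_1$ of size $n-2$. Then $(B,C)$ is parametrized linearly by $y$, $z$ and real matrices $B_1,C_1$, and
\[
H=\frac{\bar y\bar z^T}{2j\omega}+C_1(j\omega I-A_1)^{-1}B_1.
\]
Fix $y$ and $z$, each having nonzero entries with pairwise nonreal ratios. On two entries of $K$ in the same row or column, $K\mapsto z^TKy$ maps onto $\C$. In particular $\ell\neq0$. The exceptional set is semialgebraic, so it suffices to show that semidefiniteness on $\ker\ell$ imposes a nontrivial polynomial equation on $(B_1,C_1)$.

Suppose that a vertex has degree at least three. By transposition let it be the input $i$, with unit vector $e_i$. There are gains $\Delta=e_iw^T\neq0$ and $\Delta'$, supported in row $i$, with $\Delta y=0$ and $z^T\Delta'y=j$. Both lie in $\ker\ell$, and
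\[
\kappa(\Delta+t\Delta')=-t\,w^T(\im H)e_i+t^2\kappa(\Delta').
\]
Semidefiniteness forces $w^T(\im H)e_i=0$. This equation is nontrivial, because $\im(j\omega I-A_1)^{-1}=-\omega(\omega^2I+A_1^2)^{-1}$ is invertible.

Otherwise $\Gamma$ contains two disjoint cycles. On each, the matrix with entries $\pm1/(z_iy_l)$ in position $(i,l)$, with signs alternating along the cycle, annihilates $y$ on the right and $z^T$ on the left. Some nonzero combination $W$ of these two matrices also satisfies $z^T\bar Wy=0$. For $c\in\C$, the real gain $\Delta=c\bar W+\bar cW$ lies in $\ker\ell$, and
\[
\kappa(\Delta)=\re\big(c^2\,z^T\bar WH\bar Wy\big).
\]
Semidefiniteness forces $z^T\bar WH\bar Wy=0$. The nonreal ratios ensure that $\bar Wy\neq0$ and $z^T\bar W\neq0$, so this equation is nontrivial too.~$\Box$

\begin{theorem}\label{sparse}
Consider the real plants of order $n$ that have a convex stability region for the pattern $\Gamma$.
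\begin{itemize}
\item[\rm(a)] If $\Gamma$ is thin and $n\geq4+4\min(m,p)$, they include a nonempty open set, on which the region can be taken bounded and strictly convex.
\item[\rm(b)] If $\Gamma$ is not thin and $n\geq3$, they lie in a proper algebraic subset.
\end{itemize}
\end{theorem}

{\bf Proof:} (a) Take $y,z,H$ from Lemma~\ref{thin} and let
\[
G(s)=\frac{yz^T}{s-j}+\frac{\bar y\bar z^T}{s+j}-\frac{yz^T}{s-2j}-\frac{\bar y\bar z^T}{s+2j}+\frac{R(s)}{(s+1)^4}.
\]
By interpolation, choose the real matrix polynomial $R$, of degree at most three, so that the constant Laurent coefficients of $G$ at $j$ and $2j$ are $H$ and $-H$. There is a realization of order $n$ in which $\pm j$ and $\pm2j$ are simple eigenvalues and the others are stable. By (\ref{expansion}), the two critical pairs have real parts $\varphi_\pm=\pm\ell+\kappa+O(\|K\|^3)$.

Choose $c>0$ such that $\kappa+c\ell^2$ is positive definite, and put $\psi_\pm=\varphi_\pm+c\varphi_\pm^2$. On a small closed ball around $0$, the Hessians of $\psi_\pm$ are positive definite, $\psi_++\psi_->0$ except at $0$, $1+2c\varphi_\pm>0$, and the other eigenvalues stay stable. Replace $A$ by $A-\varepsilon I$. The stabilizing gains in the ball now form the set
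\[
\{\varphi_+<\varepsilon,\ \varphi_-<\varepsilon\}=\{\psi_+<\varepsilon+c\varepsilon^2,\ \psi_-<\varepsilon+c\varepsilon^2\}.
\]
This set is strictly convex and contains $0$. For small $\varepsilon>0$ it stays away from the boundary of the ball, so it is a whole stability region. A small perturbation of the plant changes $\varphi_\pm$ little in the $C^2$ norm, and so preserves these conclusions.

(b) Call a plant exceptional if $A$ has an eigenvalue $j\omega$ with $\omega>0$, and either $A$ has more than two eigenvalues on the imaginary axis, counted with multiplicity, or the conclusion of Lemma~\ref{thick} fails. By that lemma, exceptional plants form a semialgebraic set of codimension at least two. The map $(A,B,C,K)\mapsto(A+BKC,B,C,K)$ is a polynomial automorphism. Hence, for plants outside a proper algebraic subset, the gains with an exceptional closed loop form a set of dimension at most $N-2$. Fix two edges with a common vertex. Enlarging the algebraic subset, we may also assume that the derivatives of $\chi$ in these two entries are independent polynomials in $s$ at $K=0$, and hence at a dense set of gains.

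Suppose that such a plant has a convex region $\K$. Through a gain of $\K$ in that dense set, take the plane on which only the two entries vary. There $K\mapsto\chi(\cdot,K)$ is affine and injective. Stable monic polynomials have positive coefficients, so the section of $\K$ contains no line. As $\chi(0,\cdot)$ vanishes on at most a line of the plane, the section has a boundary point where $\chi(0,\cdot)\neq0$.

Near that point $\partial\K$ has dimension $N-1$. It therefore contains a gain whose closed loop has an eigenvalue $j\omega\neq0$ and is not exceptional. In coordinates centered at this gain, $\K$ is locally $\{\ell+\kappa+O(\|K\|^3)<0\}$, with $\ell\neq0$ and $\kappa$ indefinite on $\ker\ell$. This contradicts convexity.~$\Box$

\medskip
For instance, diagonal and bidiagonal gains are thin, and so is a full $2\times2$ gain. A block diagonal gain with two $2\times2$ blocks is not.

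\section{Examples}

\subsection{An LMI region}

Let $\chi=(s+1)^4+k_1+k_2s$. With $t=s^2$, its even and odd parts give $t^2+6t+1+k_1$ and $4t+4+k_2$. The stabilizing gains are described by
\[
1+k_1>0,\qquad
\left[\begin{array}{cc}20-4k_1+6k_2&4+k_2\\4+k_2&4\end{array}\right]\succ0,
\]
a half-plane and one B\'ezoutian block, as in Theorem~\ref{main}(c).

\subsection{A convex region with two inputs and two outputs}

Identify $\R^2$ with $\C$. The complex transfer function
\[
g(s)=\frac1{s-j}-\frac1{s+2j}-\frac j{s+1}
\]
then defines a real plant with $m=p=2$ and $n=6$. A real gain acts as $w\mapsto\alpha w+\beta\bar w$, with $\alpha,\beta\in\C$. In the coordinates $(w,\bar w)$,
\[
G(s)=\left[\begin{array}{cc}g(s)&0\\0&\overline{g(\bar s)}\end{array}\right],\qquad
K=\left[\begin{array}{cc}\alpha&\beta\\\bar\beta&\bar\alpha\end{array}\right].
\]
At the poles $j$ and $-2j$, expansion (\ref{expansion}) gives $\ell=\re\alpha$ and $\ell=-\re\alpha$. On $\re\alpha=0$, the respective forms $\kappa$ are $\frac12(|\alpha|^2+|\beta|^2)$ and $\frac25(|\alpha|^2+|\beta|^2)$. As in the proof of Theorem~\ref{sparse}(a), for small $\varepsilon>0$ the plant $g(s+\varepsilon)$ and all nearby real plants have a bounded, strictly convex stability region in $\R^4$. The boundary of a set as in Theorem~\ref{main}(c) would contain segments, so none of these regions is an LMI region.

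\subsection{A complex plant}

Realness of the plant cannot be dropped from Theorem~\ref{main}. For $K\in\R^{2\times2}$, put $x=K_{11}-K_{22}$. The eigenvalues of $\operatorname{diag}(1,-2)+jK$ have real parts $-\frac12\pm\re\sqrt w$, where $w=\frac14(3+jx)^2-K_{12}K_{21}$. Both are negative if and only if $\re w<\frac14-(\im w)^2$, that is, $-K_{12}K_{21}>2+2x^2$. One of the two regions is
\[
\left[\begin{array}{ccc}K_{12}&1&x\\1&-K_{21}/2&0\\x&0&-K_{21}/2\end{array}\right]\succ0.
\]
Its boundary is an irreducible quadric that depends on three linear forms and not on two.

\section{Conclusion}

The B\'ezoutian LMIs of \cite{freq,plane} were obtained for two parameters. For real plants and unstructured gains of any size, we have shown that they and linear inequalities describe every stability region that has an LMI description, and that rigid convexity characterizes these regions. Determinantal representations of higher-dimensional hypersurfaces are thus not needed for this purpose. Convexity alone is less restrictive. For plants of large order it occurs on an open set exactly when the pattern is thin, which for a full gain means $m\leq2$ and $p\leq2$.

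We have not determined whether two B\'ezoutian blocks are ever needed at the same time, nor which regions are LMI regions under a general sparsity pattern. Direct feedthrough, discrete time and representations with lifting variables are not treated here.

\end{document}
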